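# Approximately Shared Features Make Deep Representations Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical theories of multi-source domain adaptation learn a nonlinear representation by empirical risk minimization, which is computationally intractable. We study this step in the model of Zhong, Pan and Lei, where the coefficient of each feature varies randomly across environments, and show that the variation itself makes learning efficient. Suppose the features are the gates of an unknown Boolean circuit and their coefficients have inverse-polynomial variance. Then the representation can be learned in polynomial time, at any depth and under any input distribution, from two noisy samples per environment. The same holds for stable networks with polynomial layers. The learned representation is accurate at every point of an explicit set of probability $1-\epsilon$, and fine-tuning it matches the Bayes oracle up to $\epsilon$. With $E$ environments of $n_1$ samples each, the variance required is $1/(n_1\sqrt E)$, up to factors polynomial in the network size. Below this level, or with one sample per environment, efficient learning is impossible if one-way functions exist.

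## 1. Introduction

A model trained on several source domains transfers to a new one through the features it has learned. Which features it should learn is disputed. Invariant learning keeps those whose relation to the label is the same everywhere (Arjovsky et al., 2019), while ensembling and weight averaging profit from keeping many more (Wortsman et al., 2022). Zhong, Pan & Lei (2024) place both views in one model. The label is linear in a shared nonlinear representation, and each coefficient is redrawn in every environment with its own variance. They argue that *approximately shared* features, whose variance is small but positive, should be learned along with the invariant ones.

Their analysis of nonlinear representations, like earlier ones, concerns a global minimizer of the empirical risk. As they point out, finding it is intractable, and their efficient algorithm covers only linear features. This leaves the following question:

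*When can a deep shared representation be learned efficiently from multi-source observational data, and what part do the non-invariant features play?*

**Our contribution.** We show that variation across environments supervises the hidden units of a network, although no unit is ever observed. For example, let $F$ be computed by any polynomial-size circuit with internal gates $g_j$, and let environment $e$ produce labels

$$y=F(x)+\sum_j\theta^e_j\,g_j(x)+z,\qquad \theta_j^e\sim\mathcal N(0,\lambda^2),\quad z\sim\mathcal N(0,1).\tag{1}$$

Here $F$ is invariant, and the $g_j$ are features that an invariant learner would discard. If $\lambda=0$, learning $F$ is cryptographically hard. We prove that for every inverse-polynomial $\lambda$ it takes polynomial time, under every input distribution. More generally:

1. A layerwise spectral algorithm learns every stable network with polynomial layers whose units have varying coefficients (Theorem 3.4).
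2. The learned representation supports few-shot adaptation, with a guarantee under arbitrary covariate shift on the target (Theorem 3.5).
3. The algorithm's joint dependence on $\lambda$, $n_1$ and $E$ is optimal up to factors polynomial in the network size, and stability cannot be dropped (Theorem 3.6).

This gives a computational answer to the dispute above. Even a learner that wants only the invariant feature may need the varying ones to find it.

### 1.1 Related Works

**Multi-task representation learning.** Du et al. (2021) and Tripuraneni et al. (2020) analyze empirical risk minimization over general classes under task diversity. Efficient algorithms are known for recovering a shared linear subspace (Kong et al., 2020; Tripuraneni et al., 2021; Niu et al., 2024; Ding et al., 2026). We borrow the split-sample moment estimator of Kong et al. and Niu et al. Zhou et al. (2026) show that recovering invariant structure can be computationally hard. To our knowledge, no earlier polynomial-time guarantee in this setting covers representations of unbounded depth.

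**Learning networks from one task.** Recent algorithms learn one hidden ReLU layer with positive output weights under Gaussian inputs (Zheng, 2026; Diakonikolas et al., 2026). With general weights, one hidden layer is already hard (Li et al., 2024). Deeper targets are learnable when intermediate features contribute to the label in special ways. Examples are staircase functions on the uniform hypercube (Abbe et al., 2021) and quadratic networks of slowly growing depth under conditioning and distributional assumptions (Allen-Zhu & Li, 2023). We allow polynomial depth and arbitrary dependence among inputs and features.

**Intermediate supervision.** The closest results in spirit learn deep computations from labels for their intermediate values. Such labels may come from a teacher (Rivest & Sloan, 1994), a chain of thought (Wies et al., 2023; Malach, 2024), or a hierarchy of observed labels (Daniely, 2026). Our learner sees one noisy scalar per input, in which all layers are mixed with unknown coefficients.

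**Algorithmic ingredients.** Alternating polynomial expansion with dimension reduction goes back to Ivakhnenko (1971). It also appears in Livni et al. (2013) and, for moment tensors, in Diakonikolas & Kane (2024). Rivest & Sloan (1994) use abstention to keep errors from spreading through a hierarchy. Goldwasser et al. (2020) use it to handle arbitrary test distributions, and Goel et al. (2024) implement it by spectral outlier removal.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The subvector of $u$ indexed by $J$ is $u_J$. The *coefficient sum* of a polynomial is the sum of the absolute values of its coefficients. The letter $C$ and the symbol $\lesssim$ refer to absolute constants. Running times count arithmetic operations, with eigendecompositions treated as exact and of polynomial cost.

## 2. Methodology

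There are $E$ source environments with $n_1$ samples each, and a target environment $E+1$ with $n_2$ samples.

### 2.1 Data Generation Process

Let $\mathcal X\subseteq[-1,1]^d$, and let $\phi:\mathcal X\to[-1,1]^D$ be an unknown representation. Following Zhong et al. (2024), each environment independently draws a head $\theta^e\sim\mathcal N(\mu,\Lambda)$, with $\Lambda$ diagonal, and then draws i.i.d. samples

$$y=\langle\phi(x),\theta^e\rangle+z,\qquad x\sim p_e,\quad z\sim\mathcal N(0,\sigma^2).\tag{2}$$

Inputs and noise are independent of each other and of the heads. We fix $B\ge1$ with $\sigma^2+D(\|\mu\|^2+\operatorname{Tr}\Lambda)\le B^2$.

**Definition 2.1 (Exposure).** Feature $j$ is *$\lambda$-exposed* if $\mathbb E\langle u,\theta^e\rangle^2\ge\lambda^2u_j^2$ for all $u\in\mathbb R^D$.

Every feature with $\Lambda_{jj}\ge\lambda^2$ is $\lambda$-exposed. A single invariant feature can also be exposed through its mean. In (1), for instance, $F$ is $1$-exposed.

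**Definition 2.2 (Hierarchical representation).** Let $k,\kappa\ge1$. We call $\phi$ *$(T,k,\kappa)$-hierarchical on $J\subseteq[D]$* if there are sets $J_0=\emptyset,J_1,\dots,J_T$ with union $J$, polynomial maps $Q_t$, and numbers $L_t\ge0$ with the following properties.

- Each coordinate of $Q_t$ has degree at most $k$ and coefficient sum at most $B$.
- For all $x\in\mathcal X$ and all $u$ with $\|u-\phi_{J_{t-1}}(x)\|\le1/\kappa$,
$$\|Q_t(x,u)-\phi_{J_t}(x)\|\le L_t\,\|u-\phi_{J_{t-1}}(x)\|.\tag{3}$$
- Every product of consecutive $L_t$'s is at most $\kappa$.

Thus $Q_t$ computes layer $t$ from the input and layer $t-1$, and $\kappa$ bounds the amplification of small perturbations. The layers may overlap, and the features outside $J$ are arbitrary.

**Remark 2.3 (Examples).** The gates of every Boolean circuit of bounded fan-in form a hierarchical representation with $k=O(1)$ and $\kappa=O(\sqrt D)$, whatever the depth (Lemma D.1). Real-valued layers may use quadratic activations, bilinear gating or linear attention. For these, $\kappa$ is constant for residual networks with $L_t=1+O(1/T)$, and polynomial for networks of logarithmic depth with $L_t=O(1)$.

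**Remark 2.4 (Which units are features).** The representation consists of units from all layers, as in a densely connected network. Units that are not exposed can be absorbed into the maps $Q_t$ at the price of a larger degree. Exposing only the last layer is insufficient, as (1) with $\lambda=0$ shows.

### 2.2 The Meta-Representation Learning Algorithm

We first divide the source data into $2T$ batches. Each contains $E'$ environments, with two groups of $n$ samples per environment. If $n_1\ge4T$, we divide the samples, so $E'=E$ and $n=\lfloor n_1/4T\rfloor$. Otherwise we divide the environments, so $E'=\lfloor E/2T\rfloor$ and $n=1$.

**Source Pretraining:** The algorithm maintains a representation $v_t:\mathcal X\to\mathbb R^D$ and a set $G_t$ of accepted inputs. It has two parameters $R$ and $\rho$, and starts from $v_0=0$ and $G_0=\mathcal X$. Round $t\in[T]$ uses two fresh batches.

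1. *Expand.* Let $g(x)\in\mathbb R^N$ list the monomials of degree at most $k$ in $(x,v_{t-1}(x))$, multiplied by $\mathbf 1_{G_{t-1}}(x)$.
2. *Whiten.* Let $\widehat\Sigma$ be the average of $gg^\top$ over the first batch, and set $\psi=(\widehat\Sigma+\rho I)^{-1/2}g$.
3. *Prune.* In the second batch, let $\widehat a_e$ and $\widehat a_e'$ be the averages of $y\psi(x)$ over the two groups of environment $e$. Let $U$ contain orthonormal eigenvectors for the $D$ largest eigenvalues of
$$\widehat M=\frac1{2E'}\sum_e\big(\widehat a_e\widehat a_e'^\top+\widehat a_e'\widehat a_e^\top\big).$$
4. *Restrict.* Set $G_t=\{x\in G_{t-1}:\|\psi(x)\|\le R\}$ and $v_t=R^{-1}U^\top\psi\,\mathbf 1_{G_t}$.

The output is $v=v_T$ and $G=G_T$.

**Target Finetuning:** For an arbitrary target, we run least squares on $v$ and truncate the predictions. For a target drawn from the meta distribution, we can also use the learned variances. Take $\psi,U,\widehat M$ from the last round, and let $\bar\psi=UU^\top\psi$ and $\bar a=\frac1{E'}\sum_e\widehat a_e$. We run Gaussian process regression with noise variance $\sigma^2$ and with mean and covariance functions

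$$\widehat m(x)=\langle\bar a,\bar\psi(x)\rangle,\qquad \widehat c(x,x')=\bar\psi(x)^\top\widehat M\bar\psi(x')-\widehat m(x)\widehat m(x').\tag{4}$$

This second predictor outputs $0$ if the test input or any target training input lies outside $G$.

## 3. Theoretical Analysis

We make three assumptions. The learner knows the numerical parameters in them.

**Assumption 3.1 (Common source inputs).** $p_1=\dots=p_E=p$, where $p$ is arbitrary and unknown.

**Assumption 3.2 (Hierarchy).** $\phi$ is $(T,k,\kappa)$-hierarchical on an unknown set $J$.

**Assumption 3.3 (Exposure).** Every feature in $J$ is $\lambda$-exposed, where $0<\lambda\le1$.

Zhong et al. (2024) also assume a common input distribution, and Assumption 3.3 plays the role of their diversity condition. In the informal statements below, $k$ is constant, and "poly" means a polynomial in $d,D,T,B,\kappa$ and $1/\epsilon$.

**Theorem 3.4 (Source environment guarantee, informal version of Theorem A.1).** *Suppose $n_1\ge2$, $E\gtrsim D$ and*
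$$\lambda^2n_1\sqrt E\ge\mathrm{poly}.$$
*Then pretraining runs in polynomial time. With high probability, $p(G)\ge1-\epsilon$, and each feature in $J$ is within $\epsilon$ of a linear function of $v$ at every point of $G$.*

The algorithm works because projection onto the current polynomials is linear, and so commutes with the unknown mixing of features. The projected source functions span at most $D$ dimensions. This span contains every exposed feature that the current polynomials can express, even while the deeper features still look like noise. Each round therefore gains a layer without increasing the dimension.

The main difficulty is to control errors over polynomially many layers. We cannot round or clip individual units, because we do not know their coordinates. Small $L_2$ errors do not stay small under multiplication, and a projection can multiply pointwise errors by $R$. We track both errors together. The pointwise bound keeps the computation in the region where (3) applies, and the $L_2$ bound ensures that the factor $R$ does not compound across rounds.

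**Theorem 3.5 (Target environment guarantee, informal version of Theorem A.2).** *Let $J=[D]$. For any target input distribution and any target head with $\|\theta^{E+1}\|_1\le Y$, fine-tuning has expected excess risk*
$$\lesssim\frac{(\sigma^2+Y^2)D\log(en_2)}{n_2}+Y^2\big(\epsilon^2+p_{E+1}(G^c)\big).$$
*If the target is drawn like the sources, polynomially many source environments suffice to come within $\epsilon$ of the Bayes predictor that knows $\phi$, $\mu$ and $\Lambda$.*

Covariate shift enters only through $p_{E+1}(G^c)$, which can be estimated from unlabeled target data. The second claim includes $n_2=0$, and so yields a predictor for $F$ in (1).

**Theorem 3.6 (Lower bounds, informal version of Theorem B.1).** *If one-way functions exist, no polynomial-time algorithm learns the invariant feature in (1) when $n_1=1$, or when $\lambda^2n_1\sqrt E\le1/(10D)$. Without a bound on $\kappa$, real-valued networks are hard even when $\lambda=1$.*

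For circuits, with $n_1\ge2$ and $E\gtrsim D$, the critical variance is therefore $1/(n_1\sqrt E)$ up to factors polynomial in $d$ and $D$.

**Remark 3.7 (Extensions).** Proposition A.3 relaxes Assumption 3.1 to allow subpopulation shift among the sources. Appendix C treats ordinary neurons of unbounded fan-in. For networks of polynomial path norm with a fixed analytic activation such as $\tanh$, it gives quasi-polynomial running time at any depth.

## 4. Conclusion

Small variation of feature coefficients across environments turns the learning of deep representations from a cryptographically hard problem into a polynomial-time one. The polynomials in our bounds are large, and we have not evaluated the algorithm empirically. We leave open fully polynomial time for ReLU layers, arbitrary covariate shift among the sources, and prediction with far fewer environments than features.

## A. Hierarchical representations

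Fix $\epsilon,\delta\in(0,1)$, and let $\mathcal C=2dDTB\kappa/(\epsilon\delta)$ and $N=\binom{d+D+k}{k}$. We use

$$R=\sqrt{\frac{NT}\epsilon},\quad \eta=\frac{\epsilon}{3RT^2\kappa^3},\quad \zeta=\frac{\eta}{2\sqrt D},\quad K=B(R\sqrt D)^k,\quad \rho=\frac{\zeta^2}{2K^2}.\tag{5}$$

Each of $N,R,K,1/\zeta,1/\rho$ is at most $\mathcal C^{O(k^2)}$.

**Theorem A.1 (Full version of Theorem 3.4).** *Under Assumptions 3.1–3.3, suppose that*
$$n_1\ge2,\qquad E\ge C\big(D+\log(1/\delta)\big),\qquad \lambda^2n_1\sqrt E\ge\mathcal C^{Ck^2}.$$
*With probability at least $1-\delta$, we have $p(G)\ge1-\epsilon$, and for each $j\in J$ there is $u_j\in\mathbb R^D$ with $\|u_j\|\le R$ and*
$$\sup_{x\in G}|\phi_j(x)-\langle u_j,v(x)\rangle|\le\epsilon.$$
*Pretraining takes time $En_1\,\mathrm{poly}(N,T)$. Evaluating $v$ or testing membership in $G$ takes time $\mathrm{poly}(N,T)$.*

For a target predictor $f$, let $\mathrm{ER}(f)=\frac12\mathbb E_{x\sim p_{E+1}}(f(x)-\langle\phi(x),\theta^{E+1}\rangle)^2$.

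**Theorem A.2 (Full version of Theorem 3.5).** *Let Assumptions 3.1–3.3 hold with $J=[D]$.*

*(a) On the event of Theorem A.1, fix any $p_{E+1}$ on $\mathcal X$ and any head with $\|\theta^{E+1}\|_1\le Y$. Least squares on $v$, truncated to $[-Y,Y]$, satisfies*
$$\mathbb E\,\mathrm{ER}(\widehat f)\lesssim\frac{(\sigma^2+Y^2)D\log(en_2)}{n_2}+Y^2\big(\epsilon^2+p_{E+1}(G^c)\big).$$

*(b) Let $p_{E+1}=p$, $\theta^{E+1}\sim\mathcal N(\mu,\Lambda)$ and $n_2\ge0$, and let $\sigma>0$ be known. Suppose that $n_1=2$ and*
$$E\ge\lambda^{-4}\big(\mathcal C(n_2+1)(1+1/\sigma)\big)^{Ck^2}.$$
*Let $f^\star$ be the posterior mean computed from the true $\phi,\mu,\Lambda$. After pretraining with a suitable accuracy $\epsilon'$, with probability at least $1-\delta$ the predictor (4) satisfies*
$$\mathbb E\,\mathrm{ER}(\widehat f)\le\mathbb E\,\mathrm{ER}(f^\star)+\epsilon,$$
*where the expectations are over the target head and samples.*

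**Proposition A.3 (Subpopulation shift).** *Replace Assumption 3.1 by the following. Each $p_e$ is a mixture of $H$ fixed unknown distributions, with weights that are i.i.d. across environments and independent of the heads. Let $p=\mathbb E\,p_e$. Run pretraining with $HD$ in place of $D$, whitening with one input per environment. If $n_1=2$ and $E\ge\lambda^{-4}(H\mathcal C)^{Ck^2}$, the conclusion of Theorem A.1 holds with a representation of dimension $HD$.*

### A.1 Proof of Theorem A.1

The running times follow by evaluating the rounds in order. Note that $\|v_t(x)\|\le1$, so the entries of $g$ always lie in $[-1,1]$.

Within round $t$, let $\Sigma=\mathbb E_p[gg^\top]$. Define $\Psi:\mathbb R^N\to L_2(p)$ by $(\Psi c)(x)=\langle c,\psi(x)\rangle$, so that $\Psi^*f=\mathbb E_p[f\psi]$. For the analysis only, put

$$a_j=\Psi^*\phi_j,\qquad \widehat\phi^{\,t}_j=\Psi UU^\top a_j.$$

If $\|\widehat\Sigma-\Sigma\|\le\rho$, then

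$$\Sigma\preceq\widehat\Sigma+\rho I\preceq\Sigma+2\rho I,\qquad\|\Psi\|\le1,\qquad\mathbb E_p\|\psi\|^2\le N.\tag{6}$$

In that case $\|a_j\|\le1$. On $G_t$, the function $\widehat\phi_j^{\,t}$ equals $\langle RU^\top a_j,v_t\rangle$, whose coefficient vector has norm at most $R$.

The first lemma contains all the probability in the proof.

**Lemma A.4 (Pruning keeps exposed features).** *With probability at least $1-\delta$, every round satisfies $\|\widehat\Sigma-\Sigma\|\le\rho$, and $\|(I-UU^\top)a_j\|\le\zeta$ for all $j\in J$.*

We work on this event. For a vector-valued function $f$, define

$$\|f\|_{2,t}=\big(\mathbb E_p\|f\|^2\mathbf 1_{G_t}\big)^{1/2},\qquad\|f\|_{\infty,t}=\sup_{x\in G_t}\|f(x)\|.$$

The supremum includes points outside the support of $p$.

**Lemma A.5 (One round).** *Let $S\subseteq J$. For $j\in S$, let $q_j=\langle b_j,g\rangle$, where $g$ is the monomial vector of round $t$ and $\|b_j\|\le K$. Then $q=(q_j)_{j\in S}$ satisfies*
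$$\begin{aligned}\|\phi_S-\widehat\phi_S^{\,t}\|_{2,t}&\le\|\phi_S-q\|_{2,t-1}+\eta,\\ \|\phi_S-\widehat\phi_S^{\,t}\|_{\infty,t}&\le\|\phi_S-q\|_{\infty,t-1}+R\big(\|\phi_S-q\|_{2,t-1}+\eta\big).\end{aligned}$$

**Estimation of $p(G^c)$.** By (6) and Markov's inequality, each round rejects mass at most $N/R^2=\epsilon/T$. Hence $p(G)\ge1-\epsilon$.

**Estimation of the error on a new layer.** Let
$$\alpha_t=\|\phi_{J_t}-\widehat\phi^{\,t}_{J_t}\|_{2,t},\qquad\beta_t=\|\phi_{J_t}-\widehat\phi^{\,t}_{J_t}\|_{\infty,t},$$
with $\alpha_0=\beta_0=0$. Suppose inductively that $\beta_s\le1/\kappa$ for all $s<t$, and consider
$$q(x)=Q_t\big(x,\widehat\phi^{\,t-1}_{J_{t-1}}(x)\big)\mathbf 1_{G_{t-1}}(x).$$
On $G_{t-1}$, each coordinate of $q$ is a polynomial of degree at most $k$ in $(x,v_{t-1})$. Its coefficient sum is at most $B(R\sqrt D)^k=K$. Since $\beta_{t-1}\le1/\kappa$, inequality (3) applies at every point of $G_{t-1}$. Lemma A.5 gives

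$$\alpha_t\le L_t\alpha_{t-1}+\eta,\qquad\beta_t\le L_t\beta_{t-1}+R(L_t\alpha_{t-1}+\eta).$$

Products of consecutive $L_s$'s are at most $\kappa$. Unrolling the first recursion gives $L_s\alpha_{s-1}+\eta\le s\kappa\eta$ for all $s\le t$. Unrolling the second then gives

$$\alpha_t\le T\kappa\eta,\qquad\beta_t\le RT^2\kappa^2\eta\le1/\kappa,$$

which closes the induction.

**Estimation of the error on earlier layers.** In each round $s>t$, apply Lemma A.5 with $S=J_t$ and $q=\widehat\phi^{\,s-1}_{J_t}\mathbf 1_{G_{s-1}}$. The $L_2$ error grows by at most $\eta$ per round, so it stays below $2T\kappa\eta$. The pointwise error therefore grows by at most $2RT\kappa\eta$ per round. Thus

$$\|\phi_{J_t}-\widehat\phi^{\,T}_{J_t}\|_{\infty,T}\le RT^2\kappa^2\eta+2RT^2\kappa\eta\le\epsilon$$

for every $t$. Taking $u_j=RU^\top a_j$ from the last round finishes the proof. $\square$

### A.2 Proof of Lemma A.4

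Both ways of forming batches give
$$n\sqrt{E'}\ge\frac{n_1\sqrt E}{8T^{3/2}}.\tag{7}$$
Let $\Omega=\mathbb E[\theta^e\theta^{e\top}]$, and let $\Theta\in\mathbb R^{D\times E'}$ contain the heads of a pruning batch. By Lemma D.2, with probability at least $1-\delta/3$ all these batches satisfy
$$\Theta\Theta^\top/E'\succeq\Omega/2.\tag{8}$$
Indeed, if $n_1\ge4T$, this is a single event with $E'=E$. Otherwise $n=1$, so (7) gives $E'\ge C(D+\log(3T/\delta))$ and we take a union bound.

Given the heads, the batches are independent. Since the entries of $g$ are bounded by $1$, we have $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le N^2/(nE')$. The condition $\|\widehat\Sigma-\Sigma\|\le\rho$ therefore fails in a given round with probability at most $N^2/(\rho^2nE')$.

Now condition on the heads and on all batches before the pruning batch, and suppose that (6) holds. With $A=[a_1,\dots,a_D]$, write
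$$\widehat a_e=A\theta^e+\xi_e,\qquad\widehat a_e'=A\theta^e+\xi_e'.$$
The vectors $\xi_e,\xi_e'$ are conditionally independent and centered. Put $\gamma_e=\sigma^2+D\|\theta^e\|^2$. Since $\mathbb E[y^2\mid x,\theta^e]\le\gamma_e$, each has conditional mean squared norm at most $\gamma_eN/n$. Also $\mathbb E\gamma_e^2\le3B^4$, by Minkowski's inequality and the Gaussian fourth moment bound.

Let $X=A\Theta/\sqrt{E'}$, and let $\Xi,\Xi'$ have columns $\xi_e/\sqrt{E'}$ and $\xi_e'/\sqrt{E'}$. Let $\Pi$ be the projection onto the row space of $\Theta$, so that $X=X\Pi$. For a unit vector $u$,
$$u^\top\widehat Mu=\|X^\top u\|^2+\langle X^\top u,\Pi(\Xi+\Xi')^\top u\rangle+u^\top\Xi\Xi'^\top u.$$
Consequently,
$$\big|u^\top\widehat Mu-\|X^\top u\|^2\big|\le\tfrac12\|X^\top u\|^2+\tau,\qquad \tau=\underbrace{\tfrac12\|(\Xi+\Xi')\Pi\|_F^2}_{\tau_1}+\underbrace{\|\Xi\Xi'^\top\|_F}_{\tau_2}.\tag{9}$$
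We set $\tau_1=\tau_2=0$ when (6) fails.

**Estimation of $\tau_1$.** Cross terms between environments have mean zero. Using $\sum_e\Pi_{ee}^2\le D$ and Cauchy–Schwarz,
$$\mathbb E\tau_1\le\frac N{nE'}\,\mathbb E\sum_e\Pi_{ee}\gamma_e\le\frac{\sqrt{3D}\,B^2N}{n\sqrt{E'}}.$$

**Estimation of $\tau_2$.** The matrices $\xi_e\xi_e'^\top$ are conditionally independent and centered, so
$$\mathbb E\tau_2^2\le\frac1{E'^2}\sum_e\mathbb E\gamma_e^2\,\frac{N^2}{n^2}\le\frac{3B^4N^2}{n^2E'}.$$

Hence $\mathbb E\tau\le4B^2N\sqrt D/(n\sqrt{E'})$. Since $X$ has rank at most $D$, (9) shows that the $(D+1)$-st largest eigenvalue of $\widehat M$ is at most $\tau$. A unit vector $u$ orthogonal to the columns of $U$ thus has $u^\top\widehat Mu\le\tau$, and (9) gives $\|X^\top u\|^2\le4\tau$. For $j\in J$, (8) and exposure give
$$\|X^\top u\|^2\ge\tfrac12(A^\top u)^\top\Omega(A^\top u)\ge\tfrac12\lambda^2\langle a_j,u\rangle^2.$$
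Therefore $\|(I-UU^\top)a_j\|^2\le8\tau/\lambda^2$ for all $j\in J$.

By Markov's inequality, the total failure probability is at most
$$\frac\delta3+\frac{TN^2}{\rho^2nE'}+\frac{32\,TB^2N\sqrt D}{\zeta^2\lambda^2n\sqrt{E'}}.$$
This is at most $\delta$ by (5), (7) and the hypothesis on $\lambda^2n_1\sqrt E$. $\square$

### A.3 Proof of Lemma A.5

Let $c_j=(\widehat\Sigma+\rho I)^{1/2}b_j$, so that $q_j=\Psi c_j$ at every point of $\mathcal X$. Since $0\preceq\Psi^*\Psi\preceq I$,
$$\|(I-\Psi^*\Psi)c_j\|^2\le c_j^\top(I-\Psi^*\Psi)c_j=b_j^\top(\widehat\Sigma+\rho I-\Sigma)b_j\le2\rho K^2=\zeta^2.$$
Hence the vector $s_j=(I-\Psi^*\Psi)c_j+(I-UU^\top)a_j$ has norm at most $2\zeta$, and $\sum_{j\in S}\|s_j\|^2\le\eta^2$.

Put $r_j=\phi_j\mathbf 1_{G_{t-1}}-q_j$. As $\psi$ vanishes outside $G_{t-1}$, we have $a_j=\Psi^*\Psi c_j+\Psi^*r_j$. It follows that $UU^\top a_j=c_j+\Psi^*r_j-s_j$. At every point of $G_{t-1}$, therefore,
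$$\phi_j-\widehat\phi_j^{\,t}=r_j-\Psi\Psi^*r_j+\Psi s_j.$$
The first claim follows because $I-\Psi\Psi^*$ and $\Psi$ are contractions. For the second, on $G_t$ we have $|(\Psi c)(x)|\le R\|c\|$ for all $c$. We apply this with $c=s_j-\Psi^*r_j$ and use $\|\Psi^*r_j\|\le\|r_j\|_{L_2(p)}$. In both cases the triangle inequality combines the coordinates $j\in S$. $\square$

### A.4 Proof of Theorem A.2

**Part (a).** The function $\langle\sum_j\theta_j^{E+1}u_j,v\rangle$ is within $Y\epsilon$ of the target regression function on $G$. Outside $G$ it vanishes, so it is within $Y$. Lemma D.3 gives the bound.

**Part (b).** The target regression function is a Gaussian process with mean $m(x)=\langle\mu,\phi(x)\rangle$ and covariance $c(x,x')=\phi(x)^\top\Omega\phi(x')-m(x)m(x')$. These are bounded by $B$ and $B^2$. For target training data $(\mathbf x,\mathbf y)$,
$$f^\star(x)=m(x)+c(x,\mathbf x)\big(c(\mathbf x,\mathbf x)+\sigma^2I\big)^{-1}\big(\mathbf y-m(\mathbf x)\big).\tag{10}$$

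Run pretraining with parameters $(\epsilon',\delta/2)$. Since $n_1=2$, the last batch consists of fresh environments. Given the earlier batches and (6), the statistics $\bar a$ and $\widehat M$ are i.i.d. averages with
$$\mathbb E\|\bar a-A\mu\|^2\le\frac{B^2N}{E'},\qquad\mathbb E\|\widehat M-A\Omega A^\top\|_F^2\le\frac{3B^4N^2}{E'}.$$
On $G$ we have $\|\bar\psi\|\le R$, and $A^\top\bar\psi=\widehat\phi^{\,T}$ is within $\epsilon'$ of $\phi$ in each coordinate. So if $E'\ge CR^4N^2/(\epsilon'^2\delta)$, then with overall probability at least $1-\delta$, both $\widehat m$ and $\widehat c$ have uniform error at most $\omega=CB^2\epsilon'$ on $G$.

Suppose that $\omega\le\min\{1,\sigma^2/(2n_2+2)\}$ and that all $n_2+1$ inputs lie in $G$. The inverse in (10) and its estimate then both have norm at most $2/\sigma^2$. The resolvent identity gives
$$|\widehat f(x)-f^\star(x)|\le\omega\,W\,(1+\|\mathbf y\|),\qquad W=\big(2B(n_2+1)(1+1/\sigma)\big)^{C}.$$
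Here $\mathbb E\|\mathbf y\|^2\le n_2B^2$. Some input lies outside $G$ with probability at most $(n_2+1)\epsilon'$, and $\mathbb E[f^\star(x)^2\mid\mathbf x,x]\le B^2$. Hence
$$\mathbb E(\widehat f(x)-f^\star(x))^2\lesssim(n_2+1)B^2(\omega^2W^2+\epsilon').$$
Choosing $\epsilon'=\epsilon W^{-C}$ makes this at most $\epsilon$, and the hypothesis on $E$ covers all the sample requirements above. Since $f^\star$ is a conditional expectation,
$$\mathbb E\,\mathrm{ER}(\widehat f)=\mathbb E\,\mathrm{ER}(f^\star)+\tfrac12\mathbb E(\widehat f(x)-f^\star(x))^2,$$
which proves the claim. $\square$

### A.5 Proof of Proposition A.3

Only Lemma A.4 needs a new proof. The whitening inputs are i.i.d. from $p$, so that step is unchanged.

Let $A_e=\mathbb E_{p_e}[\psi\phi^\top]$, so that $\mathbb EA_e=A$. Then $\widehat M$ is an i.i.d. average with mean $M=\mathbb E[A_e\Omega A_e^\top]$. Each $A_e$ is a combination of $H$ fixed matrices with $D$ columns, so $\operatorname{rank}M\le HD$. By Jensen's inequality and exposure,
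$$u^\top Mu\ge u^\top A\Omega A^\top u\ge\lambda^2\langle a_j,u\rangle^2\qquad(j\in J).$$
Let $\tau=\|\widehat M-M\|$. Since $\|\psi\|^2\le N/\rho$, we have $\mathbb E\tau^2\le3B^4N^2/(\rho^2E')$. Every unit vector $u$ orthogonal to the top $HD$ eigenvectors of $\widehat M$ satisfies $u^\top Mu\le2\tau$. Hence $\|(I-UU^\top)a_j\|^2\le2\tau/\lambda^2$. Markov's inequality and a union bound over the rounds finish the proof. $\square$

## B. Computational lower bounds

Let $p$ be uniform on $\{\pm1\}^d$, and let $\sigma=1$. We say that an algorithm *represents* $F$ if, with probability at least $1/2$, it outputs a polynomial-time computable map $v$ whose coordinates span a function with mean squared error at most $1/4$ against $F$. Theorem A.1 achieves this with $\epsilon=1/5$. Below, $E$, $n_1$ and $\lambda$ are efficiently computable functions of $d$, with $En_1\le\mathrm{poly}(d)$. Labels are supplied to polynomially many bits.

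**Theorem B.1 (Full version of Theorem 3.6).** *Suppose one-way functions exist. There is a family of functions $F$, computed by circuits with $D=\mathrm{poly}(d)$ gates of fan-in two and values in $\{\pm1\}$, such that no polynomial-time algorithm represents every $F$ in the family in any of the following settings.*

*(a) The data follow (1), and $n_1=1$.*

*(b) The data follow (1), and $\lambda^2n_1\sqrt E\le1/(10D)$.*

*(c) The data follow (2) with $\mu=0$ and $\Lambda=I$. The representation has polynomial dimension, contains $F$, and is hierarchical on all its features with $k=2$, but $\kappa$ is unrestricted.*

### B.1 Proof of Theorem B.1

Let $F$ be drawn from the pseudorandom family of Lemma D.4. We first show that oracle access to $F$ suffices to simulate the data within total variation distance $0.04$.

**Simulation in (a).** The gates take values $\pm1$ and each head is used once. Given the inputs, the labels are thus independent with law $\mathcal N(F(x),1+(D-1)\lambda^2)$.

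**Simulation in (b).** Output $F(x)$ plus standard Gaussian noise. Given its inputs, the true label vector of an environment has the same mean and covariance $I+\Delta$, where $\Delta\succeq0$ and $\operatorname{Tr}\Delta\le\lambda^2n_1D$. Its Kullback–Leibler divergence from the simulation is
$$\tfrac12\big(\operatorname{Tr}\Delta-\log\det(I+\Delta)\big)\le\tfrac14(\operatorname{Tr}\Delta)^2.$$
The sum over environments is at most $1/400$, and Pinsker's inequality applies.

**Simulation in (c).** We build a network that evaluates the circuit at scale $\nu=2^{-d}$. Write a gate as $g=c_0+c_1g_1+c_2g_2+c_3g_1g_2$, where $\sum|c_i|\le2$. Then
$$\nu^2g=c_0\nu^2+c_1\nu(\nu g_1)+c_2\nu(\nu g_2)+c_3(\nu g_1)(\nu g_2).$$
So one quadratic unit followed by $d$ doubling units computes $\nu g$ from $\nu g_1$ and $\nu g_2$. After the output gate, $d$ further doublings produce $F$. Taking $J_t$ to be the first $t$ units gives a hierarchy of degree two.

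Every feature is either a known multiple of $F$ or bounded by $\nu$. We simulate the data by drawing the heads and omitting features of the second kind. If there are $D'$ features, convexity bounds the divergence by $En_1D'\nu^2/2=o(1)$.

**The distinguisher.** Suppose a learner exists. Run it on the simulated data to obtain a map $v$ of dimension $N'$, rejecting if any time bound is exceeded. Query the oracle at $m=100N'$ fresh uniform inputs. Accept if least squares on $v$ fits the answers with mean squared residual at most $3/4$.

If the oracle is $F$, the learner succeeds with probability at least $0.46$. The test then accepts with probability at least $2/3$ by Markov's inequality, so overall it accepts with probability at least $0.3$.

If the oracle is a random function, then except with probability $o(1)$ the inputs are distinct and new, and the answers are uniform signs independent of $v$. Their projection onto a fixed subspace of dimension at most $N'$ has expected squared norm at most $m/100$. Acceptance requires squared norm at least $m/4$, so it has probability at most $0.04+o(1)$. This contradicts pseudorandomness. $\square$

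## C. General activations

In this section every feature is a neuron,
$$\phi_j=\varsigma_j(s_j),\qquad s_j=\langle w_j,(1,x,\phi_1,\dots,\phi_{j-1})\rangle.$$
We assume that $\|w_j\|_1\le B$, that $|s_j|\le1$ on $\mathcal X$, and that $\varsigma_j:\mathbb R\to[-1,1]$ is $L$-Lipschitz. Let $w_{ji}$ be the weight on $\phi_i$. Define the path norm $\bar\kappa=\max_j\kappa_j$, where $\kappa_j=1+L\sum_{i<j}|w_{ji}|\kappa_i$.

### C.1 The Meta-Representation Learning Algorithm

We fit each source regression function $f_e=\langle\phi,\theta^e\rangle$ using the predictions of all source models as inputs. The update is the boosting procedure for multicalibration (Hébert-Johnson et al., 2018) in its low-degree form (Gopalan et al., 2022).

Let $Y=B\sqrt{3E/\delta}$, and start from $\widehat f=(\widehat f_1,\dots,\widehat f_E)=0$. Each step uses fresh samples to estimate $\mathbb E_p[(f_e-\widehat f_e)h]$ within $\tau/2$, for every $e$ and every monomial $h$ of degree at most $2k$ in $(x,\widehat f/Y)$. If some estimate exceeds $3\tau/2$ in absolute value, add $\pm\tau h$ to $\widehat f_e$ with the sign of that estimate, and clip to $[-Y,Y]$. Otherwise stop.

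### C.2 Theoretical Analysis

**Theorem C.1.** *Let Assumption 3.1 hold, and let all features be $\lambda$-exposed with $0<\lambda\le1$. Suppose each $\varsigma_j$ is within $\eta_k\le1$ of a polynomial $P_j$ of degree at most $k$ on $[-4,4]$. Take $E=\lceil C(D+\log(1/\delta))\rceil$ and $\tau=(2dDB/(\lambda\delta))^{-Ck}$. The algorithm uses $(2dDB/(\lambda\delta))^{O(k)}$ samples and time. With probability at least $1-\delta$, each $\phi_j$ is within $L_2(p)$ distance $\bar\kappa(\eta_k+6\cdot2^{-k})$ of the span of $\widehat f_1,\dots,\widehat f_E$.*

For a fixed analytic activation, error $\epsilon$ is reached at $k=O(\log(2\bar\kappa/\epsilon))$. For the rescaled and clipped ReLU, Jackson's theorem gives only $k=O(\bar\kappa/\epsilon)$.

### C.3 Proof of Theorem C.1

With probability at least $1-2\delta/3$, all heads satisfy $\|\theta^e\|_1\le Y$, and (8) holds with $E'=E$. Averaging the exposure inequalities gives $\Omega\succeq\lambda^2I/D$. Thus $\Gamma=(\Theta\Theta^\top)^{-1}\Theta$ satisfies $\phi=\Gamma f$, and its rows have $\ell_1$ norm at most $\sqrt{2D}/\lambda$.

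**Estimation of the residual correlations.** If the estimates are accurate, each update lowers $\sum_e\|f_e-\widehat f_e\|_{L_2}^2$ by at least $\tau^2$. There are therefore at most $EY^2/\tau^2$ updates. By Chebyshev's inequality and a union bound, the stated sample size makes all estimates accurate with probability at least $1-\delta/3$. At termination, all the tested correlations are at most $2\tau$ in absolute value.

Set $\widehat\phi=\Gamma\widehat f$. For every polynomial $P$ of degree at most $2k$ with coefficient sum $K'$, expanding into monomials gives
$$\big|\mathbb E_p[(\phi_j-\widehat\phi_j)P(x,\widehat\phi)]\big|\le2\tau K'\big(Y\sqrt{2D}/\lambda\big)^{2k+1}.$$
Let $\widehat s_j$ be $s_j$ with $\widehat\phi$ in place of $\phi$. By Lemma D.5 and the choice of $\tau$,
$$\big|\mathbb E_p[(\widehat s_j-s_j)\widehat s_j^{\,2k-1}]\big|\le\frac1{2k},\qquad\big|\mathbb E_p[(\phi_j-\widehat\phi_j)(P_j(\widehat s_j)-\widehat\phi_j)]\big|\le4^{-k}.\tag{11}$$

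**Estimation of the approximation error.** Young's inequality gives $s_j\widehat s_j^{\,2k-1}\le\frac1{2k}+\frac{2k-1}{2k}\widehat s_j^{\,2k}$. With the first bound in (11), this yields $\mathbb E_p\widehat s_j^{\,2k}\le2$. Since $|P_j|\le2$ on $[-4,4]$, Lemma D.5 gives
$$|P_j(t)-\varsigma_j(t)|\le\eta_k+3(|t|/2)^k\qquad(t\in\mathbb R).$$
Hence $\|P_j(\widehat s_j)-\varsigma_j(\widehat s_j)\|_{L_2}\le\eta_k+5\cdot2^{-k}$.

**Estimation of the feature errors.** Let $\epsilon_j=\|\phi_j-\widehat\phi_j\|_{L_2}$. The second bound in (11) gives $\epsilon_j^2\le\epsilon_j\|\phi_j-P_j(\widehat s_j)\|_{L_2}+4^{-k}$. Therefore
$$\epsilon_j\le\|\phi_j-P_j(\widehat s_j)\|_{L_2}+2^{-k}\le L\sum_{i<j}|w_{ji}|\epsilon_i+\eta_k+6\cdot2^{-k}.$$
Induction on $j$ gives $\epsilon_j\le\kappa_j(\eta_k+6\cdot2^{-k})$. $\square$

## D. Technical ingredients

**Lemma D.1 (Circuits are stable hierarchies).** *Let $\phi$ list the $D$ gates of a circuit on $\{\pm1\}^d$ with depth $T$, fan-in at most $s$, and values in $\{\pm1\}$. If $B\ge4^s$, then $\phi$ is $(T,\,3s,\,2\cdot4^s\sqrt D)$-hierarchical on $[D]$.*

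*Proof.* Let $J_t$ contain the gates of depth at most $t$. Each is a multilinear polynomial in at most $s$ input bits or gates from $J_{t-1}$. By Parseval's identity and Cauchy–Schwarz, its coefficient sum is at most $2^{s/2}$. Define $Q_t$ by applying these polynomials after passing each gate argument through $r(u)=(3u-u^3)/2$. The degree is at most $3s$, and the coefficient sum is at most $4^s$.

For $a\in\{\pm1\}$ and $|u-a|\le1$, we have $|r(u)-a|\le2(u-a)^2$. Let $h=\|u-\phi_{J_{t-1}}(x)\|\le1/2$. Each multilinear monomial changes by at most $(1+2h^2)^s-1\le2^{s+1}h^2$. Hence
$$\|Q_t(x,u)-\phi_{J_t}(x)\|\le2\cdot4^s\sqrt D\,h^2.$$
This is at most $h$ when $h\le1/\kappa$, so (3) holds with $L_t=1$. $\square$

**Lemma D.2 (Vershynin, 2010, Theorem 5.39).** *If $\theta^1,\dots,\theta^m$ are i.i.d. Gaussian vectors in $\mathbb R^D$ with second moment $\Omega$, and $m\ge C(D+\log(1/\delta))$, then $\frac1m\sum_e\theta^e\theta^{e\top}\succeq\Omega/2$ with probability at least $1-\delta$.*

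The cited theorem concerns subgaussian vectors with identity second moment. It applies because $\theta^e$ is a linear image of $(1,g)$ with $g\sim\mathcal N(0,I_D)$.

**Lemma D.3 (Györfi et al., 2002, Theorem 11.3).** *Suppose the regression function satisfies $|f|\le Y$ and the conditional noise variance is at most $\sigma^2$. Let $\widehat f$ be the least squares estimator from $n$ samples over a linear space $\mathcal F$ of dimension at most $D$, truncated to $[-Y,Y]$. Then*
$$\mathbb E\|\widehat f-f\|_{L_2}^2\le C\max\{\sigma^2,Y^2\}\frac{D\log(en)}n+8\inf_{h\in\mathcal F}\|h-f\|_{L_2}^2.$$

**Lemma D.4 (Goldreich et al., 1986; Håstad et al., 1999).** *If one-way functions exist, there is a keyed family of functions $\{\pm1\}^d\to\{\pm1\}$, computed by polynomial-size circuits, such that no polynomial-time oracle algorithm distinguishes a random member from a uniformly random function with non-negligible advantage.*

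**Lemma D.5 (Classical Chebyshev bounds).** *If a univariate polynomial $P$ has degree at most $k$, where $k\ge1$, and $|P|\le1$ on $[-1,1]$, then its coefficient sum is at most $C^k$, and $|P(t)|\le(2|t|)^k$ for $|t|\ge1$.*
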